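\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Z{\mathbb{Z}}
\def\K{\mathbb{K}}
\def\G{\mathcal{G}}
\def\V{\mathcal{V}}
\def\E{\mathcal{E}}
\def\OO{\mathcal{O}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\rate}{\overline{\varphi}}

\title{\LARGE\bf How Much Network Complexity Can Be Filtered Out Locally?\\ A Min--Max Theorem for Scalar Nodes and Undecidability Beyond}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Baggio and Fabris measure the complexity of a network of first-order systems by the McMillan degree left after a prescribed local deconvolution. We study the degree left, per copy, when each node applies the best invertible rational filter to its own outputs in many parallel copies of a network. For every real rational transfer matrix of full row rank with one output per node, this rate equals the largest order per copy of the input dynamics hidden from a set of static local sensors. Both optima are attained, and for rational coefficients their value is computable in polynomial time. For scalar first-order nodes and arbitrary weights, the rate and the least number of local sensors per copy needed for observability add up to the number of nodes. For scalar nodes of any order and almost all weights, the rate is given by a fractional matching formula. With two outputs per node, it is undecidable whether the rate equals a given integer, even for acyclic networks of identical stable nodes.
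\end{abstract}

\section{Introduction}

A network can have many states because its nodes are complicated, or because their interaction creates dynamics that no node can undo alone. A measure of network complexity should count the second kind and discount the first.

Baggio and Fabris \cite{BF} proposed a way to do this. For the network $\dot x=(\Gamma+A)x+u$, with $\Gamma$ diagonal, they apply the local filter $sI-\Gamma$ to the state and take the McMillan degree of the result. For generic weights, their index is a sum of matching numbers. For identical nodes, they observe that it is complementary to the number of inputs needed for structural controllability. They leave general nodal dynamics open. Their index also depends on a particular filter, so it does not determine how much of the dynamics is impossible to remove locally.

The closest earlier work on the choice of filter is by Yuan, Glover and Gon\c{c}alves \cite{YGG}. To realize dynamical structure functions, they minimize a McMillan degree over a class of diagonal multipliers. For simple poles that are not also zeros, they reduce this to a binary integer program. On the sensing side, placing the fewest dedicated sensors is tractable for structured systems \cite{PKA}, but NP-hard for a given state matrix \cite{Ols}.

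In this paper we show that filtering and sensing are exactly dual once nodes may process several copies of the network jointly. We call the least filtered degree per copy the \emph{complexity rate} $\rate$, and prove the following.
\begin{enumerate}
\item For every transfer matrix of full row rank with one output per node, $\rate$ equals the largest order per copy of the inputs invisible to static local sensors. For rational coefficients it is computable in polynomial time. With $n$ nodes, the optimum for a single copy exceeds $\rate$ by at most $2n^2$, whatever the order of the system (Theorem~\ref{thm:main}).
\item For every network $\dot x=Mx+u$ of $n$ scalar nodes, the complexity rate and the sensor rate add up to $n$ (Corollary~\ref{cor:sensors}).
\item For heterogeneous scalar nodes of any order and almost all weights, $\rate$ is given by a fractional matching formula (Theorem~\ref{thm:graph}). For first-order nodes, this shows that the index of \cite{BF} is generically within a sharp factor two of $\rate$ (Corollary~\ref{cor:two}).
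\item With two outputs per node, optimal local filtering contains low-rank matrix completion, and it is undecidable whether $\rate$ equals a given integer (Theorem~\ref{thm:undec}).
\end{enumerate}

Several tools come from elsewhere. Passing to copies is analogous to block coding, and to the matrix blow-ups behind the duality for degrees of noncommutative determinants \cite{Hir,HIOS}. That duality concerns one point of the complex plane, whereas a McMillan degree couples all points. At each point we use valuated matroids and discrete convexity \cite{DW,Mur}. The group-theoretic part of the undecidability proof adapts the method of K\"uhne and Yashfe \cite{KY}. Our contribution there is the exact reduction to local filtering.

\noindent\textbf{Organization.} Sec.~\ref{sec:problem} defines the two optimization problems and Sec.~\ref{sec:prelim} collects background. Sec.~\ref{sec:duality} proves the min--max theorem. Sec.~\ref{sec:structure} relates it to sensors and graphs. Sec.~\ref{sec:vector} treats nodes with two outputs, and Sec.~\ref{sec:conclusion} lists open questions.

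\noindent\textbf{Notation.} We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. For $I\subseteq[n]$, $\mathbf 1_I$ is its indicator vector and $\alpha(I)=\sum_{i\in I}\alpha_i$. Ceilings and scalar shifts of vectors act entrywise. The Kronecker product is $\otimes$, and $\diag$ forms block-diagonal matrices, possibly with rectangular blocks. The McMillan degree, including poles at infinity, is $\delta(\cdot)$.

\section{Problem formulation}\label{sec:problem}

A \emph{network} is a real rational matrix $W(s)$ of full row rank, with $m$ columns, whose rows are partitioned among the nodes $\V=[n]$. Node $i$ owns $d_i$ rows, its outputs. The nodes are \emph{scalar} if every $d_i=1$. This places no restriction on their dynamic order. The model of \cite{BF} is $W=(sI-\Gamma-A)^{-1}$ with scalar nodes.

The matrix $W_N=W\otimes I_N$ describes $N$ uncoupled copies of the network, in which node $i$ owns $d_iN$ outputs.

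\begin{definition}\emph{(Complexity rate)}
A \emph{local filter} on $N$ copies is a nonsingular matrix $F=\diag(F_1,\dots,F_n)$ with $F_i\in\R(s)^{d_iN\times d_iN}$. We set
\[
\varphi_N=\min_F\delta(FW_N),\qquad \rate=\inf_{N\ge1}\frac{\varphi_N}{N}.
\]
\end{definition}

Filters need not be proper or stable. Since $\varphi_N$ is subadditive, the infimum is also a limit.

The rate has three natural properties: it is at most $\delta(W)$, it is unchanged by local filters, and it is multiplied by $N$ when $W$ is replaced by $W_N$. It is the largest quantity with these properties. Indeed, any other such quantity $\psi$ satisfies $N\psi(W)=\psi(FW_N)\le\delta(FW_N)$.

For a rational matrix $G$, let $\mu(G)$ be the sum of its right minimal indices, that is, the sum of the column degrees of a minimal polynomial basis of $\ker G$. Equivalently, $\mu(G)$ is the least McMillan degree of a matrix whose columns form a basis of $\ker G$. It counts the states needed to generate the inputs that $G$ maps to zero.

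\begin{definition}\emph{(Hidden order)}
For scalar nodes, a \emph{local sensor} on $N$ copies is a constant matrix $C=\diag(C_1,\dots,C_n)$, where $C_i\in\R^{k_i\times N}$ has full row rank and $0\le k_i\le N$. We set
\[
\mu_N=\max_C\mu(CW_N).
\]
\end{definition}

Both extreme choices, measuring nothing and measuring everything, give $\mu=0$ when $W$ is square. Our objective is to compare $\varphi_N$ with $\mu_N$ and to determine $\rate$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Degrees of rational matrices}

For $f\in\C(s)$ and $p\in\C\cup\{\infty\}$, let $\rho_p(f)$ be the order of $p$ as a pole of $f$. It is negative at a zero, and $\rho_p(0)=-\infty$. If $f\neq0$, then $\sum_p\rho_p(f)=0$.

For a $q\times m$ rational matrix $G$ and $I\subseteq[q]$, let $w_p(G;I)$ be the largest value of $\rho_p$ on the $|I|\times|I|$ minors with row set $I$. Put $w_p(G;\emptyset)=0$. Then
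\[
\delta(G;p)=\max_{I}w_p(G;I),\qquad \delta(G)=\sum\nolimits_p\delta(G;p).
\]
A square matrix is a \emph{unit at $p$} if it is finite and invertible there. We use the following standard facts \cite{For}, \cite[Ch.~6]{Kai}.

\begin{proposition}\emph{(Degrees and minimal indices)}\label{prop:facts}
\begin{enumerate}
\item Let $p$ be finite, $t=s-p$ and $\OO=\C[[t]]$. Then
\[
\delta(G;p)=\dim_\C\,(G\OO^m+\OO^q)/\OO^q .
\]
Multiplication by units at $p$ preserves $\delta(G;p)$. If $G$ has a right inverse finite at $p$, then $\delta(G;p)=w_p(G;[q])$.
\item If $G$ has full row rank, then $\mu(G)=\sum_p w_p(G;[q])$. In particular, $\mu(G)\le\delta(G)$.
\item Both $\delta$ and $\mu$ are additive over direct sums and invariant under real M\"obius changes of variable. Multiplication by a constant matrix cannot increase $\delta$. Left multiplication by a nonsingular rational matrix preserves $\mu$.
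\item For real $G$, the space $\{\eta\in\R^m: G\eta\text{ is constant}\}$ has codimension at most $\delta(G)$.
\end{enumerate}
\end{proposition}

Item 1 follows from the local Smith--McMillan form. For item 4, make $G$ proper by a M\"obius change and take the kernel of the input matrix of a minimal realization.

\subsection{Set functions and matchings}

The \emph{concave extension} of a real function $w$ on the subsets of $[n]$ is
\[
\widehat w(y)=\max_\theta\sum\nolimits_I\theta_Iw(I),\qquad y\in[0,1]^n,
\]
where $\theta$ ranges over probability distributions on subsets with $\sum_I\theta_I\mathbf 1_I=y$.

A \emph{matching} in a directed graph is a set of edges with distinct start nodes and distinct end nodes. A \emph{fractional matching} assigns nonnegative amounts to edges so that at most one unit leaves, and at most one unit enters, each node. By integrality of the bipartite matching polytope, fractional matchings are exactly the convex combinations of matchings.

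\section{A min--max theorem for network complexity}\label{sec:duality}

In this section the nodes are scalar. Write $w_p(I)=w_p(W;I)$, which is an integer because $W$ has full row rank. Fix a finite nonempty set $S\subset\C\cup\{\infty\}$, closed under conjugation, that contains all poles and zeros of $W$. For $p\notin S$, the matrix $W(p)$ is finite and has full row rank, so $w_p\equiv0$. Define
\[
f_p(\alpha)=\max_{I\subseteq[n]}\{w_p(I)+\alpha(I)\},\qquad\alpha\in\R^n .
\]
If a diagonal filter on one copy has pole orders $\alpha_p\in\Z^n$ at $p$, then the filtered system has degree $f_p(\alpha_p)$ there, and $\sum_p\alpha_p=0$. Dropping integrality suggests the linear program
\begin{equation}\label{eq:primal}
\lambda=\min\Big\{\sum_{p\in S}f_p(\alpha_p):\ \alpha_p\in\R^n,\ \sum_{p\in S}\alpha_p=0\Big\}.
\end{equation}
Replace $f_p(\alpha_p)$ by a variable $\xi_p\ge w_p(I)+\alpha_p(I)$. Attach multipliers $\theta_{p,I}$ to these inequalities and $y$ to the equation. Linear programming duality gives
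\begin{equation}\label{eq:dual}
\lambda=\max_{y\in[0,1]^n}\ \sum_{p\in S}\widehat w_p(y).
\end{equation}
Both programs are feasible and have integer data, so both have rational optimal solutions.

\begin{theorem}\emph{(Filtering--sensing duality)}\label{thm:main}
Let $W\in\R(s)^{n\times m}$ have full row rank, with one row per node. Then, for every $N\ge1$,
\begin{equation}\label{eq:sandwich}
\mu_N\le N\lambda\le\varphi_N\le N\lambda+2n^2 .
\end{equation}
Moreover, $\mu_N=N\lambda=\varphi_N$ for all multiples $N$ of some $N_0\ge1$. Hence
\[
\rate=\min_N\frac{\varphi_N}{N}=\max_N\frac{\mu_N}{N}=\lambda .
\]
If the entries of $W$ are given by lists of rational coefficients, then $\rate$ is computable in polynomial time.
\end{theorem}

The proof uses three lemmas. The first shows that every sensor gives a lower bound for every filter.

\begin{lemma}\emph{(Weak duality)}\label{lem:weak}
For all $L,N\ge1$, $\mu_L/L\le\varphi_N/N$.
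\end{lemma}
\begin{proof}
Take a local filter $F$ on $N$ copies and a local sensor $C$ on $L$ copies. On $NL$ copies, put
\begin{gather*}
\tilde F=\diag(F_i\otimes I_L),\qquad \tilde C=\diag(I_N\otimes C_i),\\
F'=\diag(F_i\otimes I_{k_i}).
\end{gather*}
Then $F'\tilde C=\tilde C\tilde F$ and $F'$ is nonsingular. Up to permutations, $\tilde CW_{NL}$ is a direct sum of $N$ copies of $CW_L$, and $\tilde FW_{NL}$ is a direct sum of $L$ copies of $FW_N$. By Proposition~\ref{prop:facts},
\begin{align*}
N\mu(CW_L)&=\mu(F'\tilde CW_{NL})=\mu(\tilde C\tilde FW_{NL})\\
&\le\delta(\tilde FW_{NL})=L\,\delta(FW_N).
\end{align*}
\end{proof}

The second lemma replaces fractional pole orders at one point by an average of integer orders, at no cost. It is an instance of $L^\natural$-convexity \cite{Mur}, and we include a direct proof.

\begin{lemma}\emph{(Rounding at one point)}\label{lem:round}
Let $p$ be finite and $\alpha\in\frac1L\Z^n$. Put $\beta_j=\lceil\alpha-(j-1)/L\rceil$ for $j\in[L]$. Then
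\[
\sum\nolimits_j\beta_j=L\alpha,\qquad \sum\nolimits_jf_p(\beta_j)=Lf_p(\alpha),
\]
and $\|\beta_j-\beta_{j'}\|_\infty\le1$ for all $j,j'$.
\end{lemma}
\begin{proof}
The first identity and the norm bound are elementary. Let $t=s-p$ and $\Lambda_\beta=\bigoplus_it^{\beta_i}\OO$ for $\beta\in\Z^n$. Applying item 1 of Proposition~\ref{prop:facts} to $\diag(t^{-\beta_i})W$ gives
\[
f_p(\beta)=\dim\,(W\OO^m+\Lambda_\beta)/\Lambda_\beta .
\]
The substitution $t=\tau^L$ multiplies every $w_p(I)$ by $L$. With $\OO'=\C[[\tau]]$ and $\Lambda'=\bigoplus_i\tau^{L\alpha_i}\OO'$, we therefore have
\[
Lf_p(\alpha)=\dim\,(W\OO'^m+\Lambda')/\Lambda' .
\]
Sorting powers of $\tau$ by their residues modulo $L$ yields
\[
W\OO'^m=\bigoplus_j\tau^{j-1}W\OO^m,\qquad \Lambda'=\bigoplus_j\tau^{j-1}\Lambda_{\beta_j}.
\]
The quotient splits accordingly, which proves the second identity.
\end{proof}

The rounded orders need not sum to zero within each copy, so they need not come from a diagonal filter. The third lemma shows that it suffices for them to sum to zero over all copies together. The idea is to use a different basis of the space of copies at each point, with the same basis at every node.

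\begin{lemma}\emph{(Assembling a filter)}\label{lem:glue}
Suppose $\infty\notin S$. Let $\beta_{p,j}\in\Z^n$, for $p\in S$ and $j\in[N]$, satisfy
\[
\sum_{p,j}\beta_{p,j}=0,\quad \beta_{\bar p,j}=\beta_{p,j},\quad \|\beta_{p,j}-\beta_{p,j'}\|_\infty\le1 .
\]
Then there is a real local filter $F$, a unit outside $S$, such that $\delta(FW_N)=\sum_{p,j}f_p(\beta_{p,j})$.
\end{lemma}
\begin{proof}
Fix a node $i$. Write the $i$-th entry of $\beta_{p,j}$ as $\ell_p+e_{p,j}$, where $\ell_p$ is its minimum over $j$ and $e_{p,j}\in\{0,1\}$. Put $r=-\sum_p\ell_p$. Then $\sum_{p,j}e_{p,j}=Nr$, so $r\ge0$.

Given matrices $T_p\in\C^{N\times N}$, impose on $x\in\C[s]^N$ the $Nr$ conditions
\begin{equation}\label{eq:interp}
[T_p\,x(p)]_j=0\quad\text{whenever }e_{p,j}=1 .
\end{equation}
On vectors of degree less than $r$, this is a square linear system. Its determinant $\Delta_i$ is a polynomial in the entries of the $T_p$, with $\Delta_i=1$ if $r=0$.

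This polynomial is nonzero. To see this, list the pairs $(p,j)$ with $e_{p,j}=1$, grouped by $p$, and assign them cyclically to the coordinates $1,\dots,N$. Pairs with the same $p$ receive distinct coordinates, so permutation matrices $T_p$ realize this assignment. Each coordinate of $x$ must then vanish at $r$ distinct points, which forces $x=0$.

The tuples with $T_{\bar p}=\overline{T_p}$ are a real form of the space of all tuples, so no nonzero polynomial vanishes on all of them. Choose one such tuple for which every $T_p$ is invertible and $\Delta_i\ne0$ for every node $i$.

For node $i$ there is now a unique polynomial matrix $Q=s^rI_N+(\text{lower terms})$ whose columns satisfy \eqref{eq:interp}. By uniqueness and conjugate symmetry, $Q$ is real. The matrix
\[
U_p=\diag_j\big((s-p)^{-e_{p,j}}\big)\,T_p\,Q
\]
is finite at $p$. Thus $\det Q$ vanishes at $p$ to order at least $\sum_je_{p,j}$. These orders add up to $Nr=\deg\det Q$. Hence every $U_p$ is a unit at $p$, and $\det Q$ has no other zeros. Define
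\[
F_i=Q^{-1}\prod\nolimits_{p\in S}(s-p)^{-\ell_p}.
\]
This matrix is real and is a unit outside $S$, including at infinity. At $p\in S$ it equals a unit times $\diag_j((s-p)^{-\ell_p-e_{p,j}})\,T_p$.

All nodes use the same $T_p$, and
\[
(I_n\otimes T_p)W_N=W_N(I_m\otimes T_p).
\]
Up to units at $p$, the matrix $FW_N$ is therefore a direct sum of $N$ copies of $W$, the $j$-th having its rows scaled with pole orders $\beta_{p,j}$. Its degree at $p$ is $\sum_jf_p(\beta_{p,j})$, and it has no poles outside $S$.
\end{proof}

\noindent\hspace{2em}\emph{Proof of Theorem~\ref{thm:main}:}
In the first three steps we assume $\infty\notin S$, after a real M\"obius change of variable.

\emph{Optimal filters.} Let $(\alpha_p)$ be a rational solution of \eqref{eq:primal}. Since $f_{\bar p}=f_p$ is convex, averaging allows us to take $\alpha_{\bar p}=\alpha_p$. If $N$ is a common denominator of the $\alpha_p$, Lemmas~\ref{lem:round} and~\ref{lem:glue} give $\varphi_N\le N\lambda$.

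\emph{Optimal sensors.} Let $(y,\theta_{p,I})$ be a rational solution of \eqref{eq:dual}, and let $N$ be a common denominator. Fix $p\in S$. Label the copies by subsets of $[n]$, giving label $I$ to $N\theta_{p,I}$ copies. Let node $i$ measure its output in the copies whose label contains $i$. This sensor has $k_i=Ny_i$ rows at node $i$, a number independent of $p$. For this sensor, $CW_N$ is a direct sum of row submatrices of $W$. So one of its maximal minors has pole order $N\widehat w_p(y)$ at $p$.

The corresponding Laurent coefficient of that minor is thus a nonzero polynomial in the entries of the matrices $C_i\in\R^{Ny_i\times N}$. Choose $C$ of full row rank at which these finitely many polynomials, one for each $p\in S$, are all nonzero. Outside $S$, the matrix $CW_N$ is finite and has full row rank. Item 2 of Proposition~\ref{prop:facts} gives
\[
\mu(CW_N)\ge N\sum\nolimits_{p\in S}\widehat w_p(y)=N\lambda .
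\]
Let $N_0$ be a common denominator of both solutions. Lemma~\ref{lem:weak} now gives $\mu_N\le N\lambda\le\varphi_N$ for every $N$, with equalities when $N_0$ divides $N$.

\emph{Any number of copies.} Let $S^+$ contain one point from each conjugacy class of $S$, and let $\epsilon_p\in\{1,2\}$ be the size of the class. Let $B_p$ be the set of roundings of $\alpha_p$ given by Lemma~\ref{lem:round} with $L=N_0$. For each $(p,j)\in S^+\times[N]$, choose a distribution of a random vector $\beta_{p,j}\in B_p$ so as to
\[
\text{minimize }\sum\epsilon_p\mathbb Ef_p(\beta_{p,j})\ \text{ subject to }\sum\epsilon_p\mathbb E\beta_{p,j}=0 .
\]
By Lemma~\ref{lem:round}, this linear program is feasible and has value at most $N\lambda$. A basic optimal solution has at most $N|S^+|+n$ nonzero probabilities. So at most $n$ of the distributions are not point masses.

Replace each of these by a point of its support that minimizes $f_p$, and extend to $S$ by conjugation. The cost does not increase, and $b=-\sum_{p\in S,j}\beta_{p,j}$ satisfies $\|b\|_\infty\le2n$. Add a new real point $p_0$ to $S$. Write $b=\sum_j\beta_{p_0,j}$, with $i$-th entries equal to $\lfloor b_i/N\rfloor$ or $\lceil b_i/N\rceil$. Since $f_{p_0}(\beta)=\sum_i(\beta_i)_+$, the added cost is $\sum_i(b_i)_+\le2n^2$. Lemma~\ref{lem:glue} completes the proof of \eqref{eq:sandwich}.

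\emph{Computation.} Let $S$ consist of infinity, the roots of the denominators of the entries of $W$, and the zeros of one nonzero maximal minor. Factor these polynomials over $\mathbb Q$ in polynomial time \cite{LLL}. Roots of the same irreducible factor have the same $w_p$, and by convexity may be given the same $\alpha_p$. Thus \eqref{eq:primal} has polynomially many variables, and each constraint has polynomial encoding length.

Separating the constraints amounts to maximizing $w_p(I)+\alpha(I)$. Equivalently, we maximize over column bases $B$ of $[\,W\ \ I_n\,]$ the quantity $\rho_p(\det B)+\alpha(I_B)$, where $I_B$ indexes the identity columns absent from $B$. This is a valuated matroid. The greedy algorithm of \cite{DW} maximizes it with polynomially many evaluations, each consisting of a determinant and repeated division by an irreducible factor (a degree comparison at infinity). The equivalence of separation and optimization \cite{GLS} gives $\lambda$ in polynomial time. \hfill$\blacksquare$

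\begin{remark}\emph{(Location of filter poles)}
If $W$ is nonconstant, $S$ can be taken to be exactly its set of poles and zeros. For $N$ divisible by $N_0$, the optimal filter constructed above then has all its poles and zeros in that set. If the finite poles and zeros of $W$ lie in the open left half-plane, so do those of the filter.
\end{remark}

\section{Complexity, sensors and network structure}\label{sec:structure}

\subsection{First-order nodes with arbitrary weights}

Consider $\dot x=Mx+u$ with scalar nodes. Let $\sigma_N$ be the least number of rows of a local sensor $C$ for which $(M\otimes I_N,C)$ is observable. The \emph{sensor rate} is $\overline\sigma=\inf_N\sigma_N/N$. The number $\sigma_1$ is the usual minimum number of dedicated sensors.

\begin{corollary}\emph{(Complexity and sensing are complementary)}\label{cor:sensors}
For every $M\in\R^{n\times n}$, the network $W=(sI-M)^{-1}$ with scalar nodes satisfies
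\[
\rate+\overline\sigma=n .
\]
\end{corollary}
\begin{proof}
Let $C$ be a local sensor with $k$ rows. The degree of $G=CW_N$ is the rank $o(C)$ of the observability matrix. If $C^+$ is a right inverse of $C$, then $(sI-M\otimes I_N)C^+$ is a polynomial right inverse of $G$. Also $sG\to C$ at infinity, so $w_\infty(G;[k])=-k$. Items 1 and 2 of Proposition~\ref{prop:facts} give $\mu(G)=o(C)-k$.

If $o(C)<nN$, some state coordinate is nonzero on the unobservable subspace. Measuring it adds one local row and increases $o(C)$ by at least one. Hence $\mu_N$ is attained by an observable sensor, and $\mu_N=nN-\sigma_N$. Now apply Theorem~\ref{thm:main}.
\end{proof}

This is an exact counterpart of the complementarity noted in \cite[Remark~3]{BF}. It needs neither identical nodes nor generic weights, so it covers Laplacian dynamics. It also shows that $\overline\sigma$ is computable in polynomial time for rational $M$, although computing $\sigma_1$ is NP-hard \cite{Ols}.

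\begin{remark}\emph{(Copies are necessary)}
Let $M$ have distinct real eigenvalues $\omega_1,\omega_2,\omega_3$, with eigenvectors $v_1=(0,1,1)$, $v_2=(1,0,1)$ and $v_3=(1,1,0)$. Take pairwise independent $\eta_1,\eta_2,\eta_3\in\R^2$. Define $\Gamma_i\in\R^{2\times2}$ by $\Gamma_i\eta_h=\omega_h\eta_h$ for $h\ne i$. On two copies, the filters $sI-\Gamma_i$ cancel the three modes $v_h\otimes\eta_h$, so $\varphi_2\le3$. The sensors $C_i=\eta_i^\top$ give observability, so $\mu_2\ge3$. Therefore $\rate=\overline\sigma=3/2$, whereas $\mu_1\le1$ and $\varphi_1\ge2$ by integrality.
\end{remark}

\subsection{Nodes of arbitrary order with generic weights}

Let $\G=(\V,\E)$ be a directed graph without loops. Edge $(j,i)$ has weight $a_{ij}$, and $A$ is the matrix of weights. Node $i$ has transfer function $1/h_i$, where $h_i\in\R(s)$ is nonzero. The network is
\begin{equation}\label{eq:net}
W=P^{-1},\qquad P=\diag(h_1,\dots,h_n)-A .
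\end{equation}
Let $S_0$ consist of infinity and the poles and zeros of the $h_i$. Form $\G^\circ$ by adding a loop at every node. For $p\in S_0$, give the loop at $j$ the \emph{$p$-value} $\rho_p(h_j)$, and give all other edges $p$-value zero.

Let $\nu_p(y)$ be the largest $p$-value of a fractional matching of $\G^\circ$ in which exactly $y_j$ leaves node $j$. For a strongly connected component $K$, let $D_K$ be the set of nodes reachable from $K$, including $K$. Let $m_K$ be the sum over $p\in S_0$ of the largest $p$-value of a perfect matching of the subgraph of $\G^\circ$ induced by $K$.

\begin{theorem}\emph{(Matching formula)}\label{thm:graph}
Fix $\G$ and $h_1,\dots,h_n$. For all edge weights outside a set of Lebesgue measure zero, the complexity rate of \eqref{eq:net} is
\[
\max_{y\in[0,1]^n}\Big\{\sum_{p\in S_0}\nu_p(y)-\sum_Km_K\Big(1-\sum_{j\in D_K}(1-y_j)\Big)_{\!+}\Big\}.
\]
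\end{theorem}
\begin{proof}
Let $\K\subset\C$ be the algebraic closure of the field generated by the coefficients of the $h_i$. It is countable, so almost all weight vectors are algebraically independent over $\K$. Fix such weights. Then $\det P\ne0$, since its weight-free term is $\prod_ih_i$.

Let $S_1$ be the set of zeros of $\det P$ outside $S_0$, and take $S=S_0\cup S_1$. Put $c_p(J)=w_p(P^\top;J)$. Jacobi's identity for the minors of an inverse gives
\[
w_p(I)=c_p(\V\setminus I)-\rho_p(\det P).
\]
The last terms sum to zero over $S$. Replacing each $y_j$ by $1-y_j$ in \eqref{eq:dual}, we obtain
\begin{equation}\label{eq:columns}
\rate=\max_{y\in[0,1]^n}\sum\nolimits_{p\in S}\widehat c_p(y).
\end{equation}

\emph{Points of $S_0$.} The terms of the minors of $P$ with column set $J$ correspond to matchings of $\G^\circ$ whose set of start nodes is $J$. Distinct terms of one minor carry distinct monomials in the weights. The Laurent coefficients of the $h_i$ at $p\in S_0$ lie in $\K$, so no cancellation occurs. Hence $c_p(J)$ is the largest $p$-value of such a matching, and $\widehat c_p=\nu_p$.

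The same argument applies to each principal submatrix $P_K$. Its determinant has no poles outside $S_0$, and therefore has exactly $m_K$ zeros there, counted with multiplicity. Note that $\det P=\prod_K\det P_K$.

\emph{Points of $S_1$ are simple zeros.} Let $p\in S_1$. If $p\in\K$, then $\det P(p)$ would be a polynomial over $\K$ in the weights with nonzero constant term, and could not vanish. So $p$ is transcendental over $\K$. Its irreducible polynomial $\chi\in\K[(a_{ij}),s]$ therefore involves some weight. If $p$ were a multiple zero, $\chi^2$ would divide the polynomial obtained by multiplying $\det P$ by the denominators of the $h_i$. This is impossible, because that polynomial has degree at most one in each weight. Thus $p$ is a simple zero of exactly one $\det P_K$, and $\ker P(p)$ has dimension one.

\emph{The kernel has support $D_K$.} Let $B=A\diag(h_i(p))^{-1}$, and let $X$ be the matrix with an indeterminate on each edge. The entries of $B$ and the number $p$ generate a field containing all weights. So the entries of $B$ have transcendence degree at least $|\E|-1$ over $\K$. The prime ideal of polynomials in $\K[X]$ vanishing at $B$ thus has height at most one. It contains $\det(I-X_K)\neq0$, so it is generated by an irreducible factor $\psi$ of this determinant.

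The polynomial $\psi$ involves some edge of $K$. Let $k\in K$ be the end node of that edge. The $(j,k)$ entry of $\operatorname{adj}(I-X)$ involves no edge entering $k$. By the walk expansion of $(I-X)^{-1}$, this entry is a nonzero polynomial exactly when $j\in D_K$. In that case it is not a multiple of $\psi$, and so does not vanish at $B$. Column $k$ of $\operatorname{adj}(I-B)$ is therefore a null vector of $I-B$ with support $D_K$. Since $P(p)=(I-B)\diag(h_i(p))$, the kernel of $P(p)$ has the same support.

It follows that $c_p(J)=0$ unless $J\supseteq D_K$. If $J\supseteq D_K$, then $c_p(J)\le-1$, and equality holds by Laplace expansion because the zero of $\det P$ is simple. For a random set $J$ with marginals $y$, the least possible probability of $J\supseteq D_K$ is $(1-\sum_{j\in D_K}(1-y_j))_+$. This is the union bound, attained by placing the events $j\notin J$ end to end on a circle of length one. So $\widehat c_p(y)$ is minus this number. Substitution in \eqref{eq:columns} proves the formula.
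\end{proof}

We can now assess the prescribed filter of \cite{BF}. Let $h_i=s-\gamma_i$. For each distinct value $\gamma$ among the $\gamma_i$, let $\G_\gamma$ consist of the edges leaving nodes with $\gamma_i=\gamma$. By \cite{BF}, the filter $sI-\Gamma$ generically leaves degree $\varphi_\G=\sum_\gamma\nu(\G_\gamma)$, where $\nu$ denotes the matching number.

\begin{corollary}\emph{(Local deconvolution is within a factor two)}\label{cor:two}
For scalar first-order nodes, a graph without loops and almost all weights,
\[
\tfrac12\varphi_\G\le\rate\le\varphi_1\le\varphi_\G .
\]
Both extreme values of $\rate/\varphi_\G$ occur.
\end{corollary}
\begin{proof}
Only the first inequality needs proof. Choose a maximum matching in each $\G_\gamma$, and let $J$ be the set of all their start nodes. Then $|J|=\varphi_\G$. Take $y=\frac12\mathbf 1_J$ in Theorem~\ref{thm:graph}.

Using loops gives $\nu_\infty(y)=|J|/2$. For $p=\gamma$, put $1/2$ on the chosen matching of $\G_\gamma$ and on the loops at the nodes of $J$ with $\gamma_j\ne\gamma$. This is a fractional matching of value zero, so $\nu_\gamma(y)\ge0$. A one-node component has $m_K=0$. Every larger component has $\sum_{j\in D_K}(1-y_j)\ge1$. Hence $\rate\ge|J|/2$.

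For two identical nodes, the formula gives $\rate=1$ both for a single edge, where $\varphi_\G=1$, and for a two-cycle, where $\varphi_\G=2$.
\end{proof}

\section{Nodes with two outputs}\label{sec:vector}

We now show that the restriction to scalar nodes is essential. Consider identical stable nodes with inputs $(u_i,v_i)$ and outputs $(x_i,z_i)$:
\begin{equation}\label{eq:planar}
\dot x_i=-x_i+u_i,\qquad \dot z_i=-z_i+\sum\nolimits_ja_{ij}x_j+v_i .
\end{equation}

\begin{proposition}\emph{(Filtering is matrix completion)}\label{prop:rank}
For the network \eqref{eq:planar} and every $N$,
\[
\varphi_N=\min_{\Gamma_i\in\R^{N\times N}}\rank\big(A\otimes I_N-\diag(\Gamma_1,\dots,\Gamma_n)\big).
\]
\end{proposition}
\begin{proof}
The local filter $(x_i,z_i)\mapsto((s+1)x_i,(s+1)z_i-\Gamma_ix_i)$ produces the outputs $u$ and $v+(s+1)^{-1}(A\otimes I_N-\diag(\Gamma_i))u$. The degree of this system is the displayed rank.

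Conversely, write $W_N=(sI-M)^{-1}$, and let $F$ be any local filter. By Proposition~\ref{prop:facts}, the vectors $\eta$ for which $c=FW_N\eta$ is constant form a space of codimension at most $\delta(FW_N)$. For these vectors,
\[
(sI-M)^{-1}\eta=F(s)^{-1}c .
\]
Let $E$ be the coefficient of $s^{-1}$ in the expansion of $F^{-1}$ at infinity. Comparing coefficients gives $\eta=Ec$. Choose a real $s_0\ne-1$ at which $F$ is finite, and put $\xi=(s_0I-M)^{-1}\eta$. Then $c=F(s_0)\xi$, so $M\xi=D\xi$ with
\[
D=s_0I-EF(s_0).
\]
Thus $\rank(M-D)\le\delta(FW_N)$. The matrix $D$ is block diagonal with respect to the nodes. So the submatrix of $M-D$ with rows $z$ and columns $x$ has the form $A\otimes I_N-\diag(\Gamma_i)$, and the claim follows.
\end{proof}

A \emph{pattern} is a matrix $\Pi$ over $\{0,1,\star\}$ with exactly one $1$ in each row. An \emph{$N$-filling} replaces $0$ by the zero block, $1$ by $I_N$, and each $\star$ by an arbitrary real $N\times N$ matrix. Let $\kappa_N(\Pi)$ be the least rank of an $N$-filling. This is the block version, over $\R$, of the minrank problem of linear index coding \cite{BBJK}.

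\begin{lemma}\emph{(Every pattern is a network)}\label{lem:pattern}
From a pattern $\Pi$ with $k$ stars one can construct an acyclic graph such that \eqref{eq:planar} satisfies $\varphi_N=\kappa_N(\Pi)+2kN$ for all $N$ and all nonzero edge weights.
\end{lemma}
\begin{proof}
Let $\Pi_0$ be $\Pi$ with the stars set to zero. Let column $h$ of $U$ and row $h$ of $V$ be the unit vectors marking the row and the column of star $h$. Omitting factors $\otimes I_N$, the fillings are $\Pi_0+UXV$ with $X=\diag(X_1,\dots,X_k)$. Taking a Schur complement gives
\begin{equation}\label{eq:gadget}
\rank\begin{bmatrix}\Pi_0&U&0\\0&I&X\\V&0&I\end{bmatrix}=2kN+\rank(\Pi_0+UXV).
\end{equation}
Let $A_0$ be the scalar matrix on the left with $X=0$. Its rows will be $z$-variables and its columns $x$-variables. For each star $h$, create a node owning the row and the column that contain $X_h$. Give every remaining row its own node and a new zero column. Give every remaining column its own node and a new zero row. The result is a square matrix $A$ with zero diagonal.

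The added nodes are sinks or sources, and no edge joins two star nodes, so the graph is acyclic. The blocks $\Gamma_i$ of the added nodes lie in the new rows or columns, so setting them to zero is optimal. Proposition~\ref{prop:rank} and \eqref{eq:gadget} prove the claim for unit weights.

The bipartite graph of nonzero entries of $\Pi_0$ is a forest, since each row has one such entry. That of $A_0$ is obtained by attaching pendant paths, so it is also a forest. Any other nonzero weights thus give a matrix $D_1AD_2$ with $D_1,D_2$ invertible and diagonal. This does not change the minimum in Proposition~\ref{prop:rank}.
\end{proof}

\begin{theorem}\emph{(Undecidability)}\label{thm:undec}
No algorithm decides, given an acyclic graph and an integer $r$, whether the network \eqref{eq:planar} with unit weights has $\rate=r$. This remains true on graphs for which $\rate$ is the same for all nonzero edge weights.
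\end{theorem}
\begin{proof}
Kharlampovich \cite{Kha} constructed a finitely presented solvable group $H$ with undecidable word problem. Following \cite{KY}, we encode its relations by linear dependencies. Let $w$ be a word in the generators of $H$. In the free product $H*\langle t\rangle$, the commutator $wtw^{-1}t^{-1}$ is trivial if $w$ is.

By adding letters for inverses and partial products, we can effectively present $H*\langle t\rangle$ using a finite alphabet $\Sigma$, a relation $e=1$, and relations $fgh=1$ for $(f,g,h)$ in a finite set $\mathcal R$. We arrange that a letter $c$ represents the commutator, that $(e,e,e)\in\mathcal R$, and that each $g\in\Sigma$ has an inverse letter $\bar g$ with all permutations of $(g,\bar g,e)$ in $\mathcal R$.

\emph{The pattern.} The columns are $\xi_i$ and $\zeta_{g,i}$, for $g\in\Sigma$ and $i=1,2,3$, with indices taken modulo three. Write $v\leftarrow Z$ for a row with $1$ in column $v$ and stars in the columns $Z$. The rows of $\Pi$ are
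\begin{align*}
\text{(a)}\quad&\zeta_{g,i}\leftarrow\{\xi_i,\xi_{i+1}\}&&\text{for all }g,i,\\
\text{(b)}\quad&\xi_i\leftarrow\{\zeta_{g,i},\xi_{i+1}\}&&\text{for all }g,i,\\
\text{(c)}\quad&\zeta_{h,3}\leftarrow\{\zeta_{f,1},\zeta_{g,2}\}&&\text{for }(f,g,h)\in\mathcal R,\\
\text{(d)}\quad&\xi_2\leftarrow\{\zeta_{c,1},\zeta_{e,1}\}.
\end{align*}
We claim that $\inf_N\kappa_N(\Pi)/N=3|\Sigma|$ if and only if $w\ne1$ in $H$. By Lemma~\ref{lem:pattern}, this proves the theorem with $r=3|\Sigma|+2k$.

For a sequence of sizes $N_1,N_2,\dots$, let $R$ be the ring of sequences of real $N_l\times N_l$ matrices, modulo those whose rank divided by $N_l$ tends to zero. This ring is nonzero. In it, $XY=1$ implies $YX=1$, because $\rank(I-XY)=\rank(I-YX)$ for square matrices.

In any filling, rows (a) and columns $\zeta$ form an identity matrix of size $3|\Sigma|N$. The remaining rank is that of the Schur complement, which has a fixed number of blocks. It is obtained by using (a) to eliminate the $\zeta_{g,i}$ from the other rows. Hence the infimum equals $3|\Sigma|$ exactly when the following holds for some sequence of sizes:

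\smallskip
\noindent$(*)$ In the free left $R$-module with basis $\xi_1,\xi_2,\xi_3$, there are elements $\zeta_{g,i}$ such that, for every row $v\leftarrow Z$, $v$ lies in the span of $Z$.
\smallskip

\emph{$(*)$ implies $w\neq1$.} By (a) and (b), the coefficient of $\xi_i$ in $\zeta_{g,i}$ has a left inverse, and so is invertible. After rescaling, $\zeta_{g,i}=\xi_i-T_{g,i}\xi_{i+1}$ for some $T_{g,i}\in R$. Comparing coefficients in (c) gives $T_{h,3}T_{f,1}T_{g,2}=1$. All these elements are therefore invertible, and
\begin{equation}\label{eq:triple}
T_{f,1}T_{g,2}T_{h,3}=1\qquad\text{for }(f,g,h)\in\mathcal R .
\end{equation}
Row (d) forces $T_{c,1}\ne T_{e,1}$, since $\xi_2$ is not a multiple of $\xi_1-T_{e,1}\xi_2$.

Put $Y_1=1$, $Y_2=T_{e,1}$ and $Y_3=T_{e,1}T_{e,2}$. Replace each $T_{g,i}$ by $Y_iT_{g,i}Y_{i+1}^{-1}$. This preserves \eqref{eq:triple} and the inequality, and makes every $T_{e,i}=1$. The permutations of $(g,\bar g,e)$ now show that $T_{g,i}$ does not depend on $i$. We obtain a homomorphism from $H*\langle t\rangle$ to the units of $R$ that does not send $c$ to $1$. Hence $w\ne1$.

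\emph{$w\ne1$ implies $(*)$.} The solvable group $H$ is amenable, so it has a F\o lner sequence of finite sets, of sizes $N_l$. On each set, extend the partially defined left multiplication by each generator to a permutation. The permutation matrices satisfy the relations of $H$ in $R$. The matrix $P_w$ representing $w$ fixes a vanishing fraction of the basis vectors.

Represent $t$ by $D=\diag(1,\dots,N_l)$. This defines a homomorphism $g\mapsto T_g$ from $H*\langle t\rangle$ to the units of $R$. The matrix $P_wDP_w^{-1}D^{-1}$ is diagonal and has an entry $1$ only at fixed points of $P_w$. Thus $T_c-1$ is invertible in $R$. Put $\zeta_{g,i}=\xi_i-T_g\xi_{i+1}$. Then (a) and (b) hold, and (c) and (d) follow from
\begin{align*}
\zeta_{h,3}&=-T_h\zeta_{f,1}-T_hT_f\zeta_{g,2},\\
\xi_2&=(T_c-1)^{-1}(\zeta_{e,1}-\zeta_{c,1}).
\end{align*}
\end{proof}

In particular, for nodes with two outputs no algorithm can turn the graph into a rational linear program, or a matching formula, whose value is $\rate$.

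\section{Conclusions and future work}\label{sec:conclusion}

For networks of full row rank with scalar nodes, the dynamics that local filters cannot remove has the same order, per copy, as the largest input dynamics hidden from local sensors. This gives a measure of network complexity that applies to nodes of any order, does not depend on a choice of filter, and is efficiently computable from rational data. With two outputs per node, testing its exact value is undecidable.

Three questions remain. We do not know the best additive constant in \eqref{eq:sandwich}. Theorem~\ref{thm:undec} concerns exact values and does not address approximation. Finally, its networks have a single eigenvalue of high multiplicity, and it would be useful to find spectral conditions under which vector-valued nodes again admit a min--max theorem.

\end{document}
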